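# Client Sampling for Distributed Minimax Optimization at the Cost of the Nearly Optimal Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convergence guarantees for distributionally robust federated learning typically pay for the most expensive mixture of clients, even if that mixture is irrelevant at the optimum. We show that, for convex losses with bounded second moments, only the $\epsilon$-optimal mixtures need to be paid for. Our algorithm, MARGIN-MINIMAX, has no prior knowledge of these mixtures and reaches duality gap $\epsilon$ with high probability. With upload times $c_n$ and unit problem constants, it needs gradient upload time $\tilde O((\sum_n p_n\sqrt{c_n})^2/\epsilon^2)$ and $\tilde O((\sum_n p_n^{2/3})^3/\epsilon^2)$ scalar loss reports, each maximized over the $\epsilon$-optimal mixtures $p$. Both bounds are dimension-free. We prove a lower bound on uploads for every dual function, and a lower bound on loss reports for individual instances. At high accuracy, the first matches our guarantee up to an absolute constant. So does the second, at high confidence and when no single client dominates.**

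## I. INTRODUCTION

Federated learning (FL) trains one model on data held by $N$ clients. A model fitted to a fixed average of the local losses $f_n$ may serve some clients poorly. Agnostic FL [2] therefore solves

$$\min_{w\in\mathcal W}\max_{p\in\mathcal P}F(w,p):=\sum_{n=1}^N p_nf_n(w). \tag{1}$$

When $\mathcal P$ is the whole probability simplex, this is group distributionally robust optimization (DRO) [3].

Xu, Liang, Boudreau, and Sokun [1] studied (1) when clients have different upload times $c_n$ and are sampled with probabilities $q_n^{(t)}$. With tuned step sizes, their convex result [1, Theorem 1] bounds the expected duality gap after $T$ rounds by a quantity of order

$$\frac{RG}{T}\sqrt{\sum_{t}\sum_{n}\frac{p_n^{(t)}}{q_n^{(t)}}}+R_{\mathcal P}\sqrt{\frac{G_p^2+\sigma_p^2}{T}}. \tag{2}$$

Here $R$ and $R_{\mathcal P}$ are the domain diameters. The quantities $G^2$ and $G_p^2+\sigma_p^2$ bound the second moments of a local stochastic gradient and of the estimated loss vector.

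The bound (2) does not say where the iterates $p^{(t)}$ will lie. Allowing for every mixture in the simplex leads to upload time of order $R^2G^2\epsilon^{-2}\sum_nc_n$ and, for losses of unit size, to $N^2/\epsilon^2$ loss reports. Group DRO methods reduce the sample count to $O((R^2G^2+N\log N)/\epsilon^2)$ [5]–[7]. This bound still charges $\epsilon^{-2}$ for every client, however little that client matters.

We seek a guarantee that depends only on the nearly optimal mixtures. There are three obstacles: i) these mixtures are unknown; ii) a client with negligible weight cannot be dropped, because its loss enters the maximum in full; and iii) rarely sampled clients produce heavy-tailed estimates. Our contributions are the following.

- We design MARGIN-MINIMAX, which learns a safety margin for each client together with the model. A client whose loss can cheaply be kept well below the maximum receives a large margin and is contacted rarely.
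- Under the assumptions of [1, Theorem 1], we bound the upload time and the loss-report time in terms of the $\epsilon$-optimal mixtures. The bounds hold with high probability, recover the best worst-case sample complexity, and can be smaller by a factor of nearly $N$.
- We prove lower bounds with the same dependence on the mixtures. We also show that the worst-case sample complexity of group DRO is $\Omega(N\log N/\epsilon^2)$ for $\epsilon=O(N^{-1/2})$.

Section II reviews earlier work, and Section III sets up the model. Section IV presents the algorithm and the bounds. Section V evaluates them on examples, and Section VI concludes. The theorems are proved in the appendices.

## II. RELATED WORK

### A. Worst-Case and Instance-Dependent Minimax Optimization

Stochastic mirror descent [4] and bandit-based methods [5]–[7] give the standard worst-case rates for (1). A recent account [8] lists $O(N\log N/\epsilon^2)$ and $\Omega(N/\epsilon^2)$ as the best upper and lower bounds in $N$. Other work exploits smoothness and exact loss values [9], [10], or maximizes over a sampled subset of the losses [11].

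The closest result is due to Nguyen, Mehta, and Guzmán [12]. They assume that at *every* model, some set of at most $k$ groups has losses exceeding all the others by $\lambda$. They obtain $\tilde O((R^2G^2+k)/\epsilon^2+N\dim(\mathcal W)/\lambda^2)$ samples, together with a dimension-free variant whose additional term grows as $\epsilon$ decreases. Our result gives $\tilde O((R^2G^2+k)/\epsilon^2+N/\lambda^2)$ and needs the separation at only one optimal model. It also yields savings without any separation.

Instance-dependent bounds are classical for best-arm identification [13], [14], which is the case of constant $f_n$. They have also been studied for noisy matrix games [15], [16]. The exponent $2/3$ appears in bandits with decoupled exploration [17]. Restricting attention to nearly optimal solutions is the principle behind local complexities in learning theory [18].

### B. Cost-Aware Sampling and Stochastic Methods

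For a fixed mixture, sampling proportionally to $p_nG_n/\sqrt{c_n}$ is the classical Neyman allocation with costs. See [19], [20] for cost-aware sampling in optimization.

Each stage of our algorithm is stochastic mirror descent, analyzed with the auxiliary sequence of [4] and with truncation in the manner of [21], [22]. Our lower bounds use change of measure [14], hidden random directions [23], and rarely informative gradients [24]. The $N\log N$ bound reflects the familiar cost of recovering $N$ noisy bits; compare [25].

These tools are not ours. To our knowledge, the learned margins and the resulting characterization through nearly optimal mixtures are new.

## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Minimax Learning and Nearly Optimal Mixtures

**Assumption 1** (Domains). *The set $\mathcal W$ is compact and convex, with Euclidean diameter at most $R$. The set $\mathcal P$ is a compact convex subset of the probability simplex.*

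We delete any client whose weight is zero throughout $\mathcal P$.

**Assumption 2** (Convexity and Second Moments). *Each $f_n$ is convex. At $w\in\mathcal W$, client $n$ can return a vector $g_n$ with $\mathbb Eg_n\in\partial f_n(w)$ and $\mathbb E\|g_n\|^2\le G_n^2$. It can also return a scalar $\ell_n$ with $\mathbb E\ell_n=f_n(w)$ and $\mathbb E\ell_n^2\le B_n^2$. Every reply uses fresh independent randomness.*

The positive constants $R,G_n,B_n$ are known, and we write $G=\max_nG_n$ and $B=\max_nB_n$. Assumptions 1–4 of [1] imply ours, with $G_n^2=G_w^2+\sigma_{w,I}^2$ and $B_n^2=(m/N)(G_p^2+\sigma_p^2)$ in their notation.

The *dual function* is $D(p)=\min_{w}F(w,p)$. It is continuous and concave, and its maximum $F^*$ over $\mathcal P$ is the value of (1). Fix a maximizer $p^*$, and define

$$\Delta(p)=F^*-D(p),\qquad \mathcal P_\epsilon=\{p\in\mathcal P:\Delta(p)\le\epsilon\}.$$

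The goal is a pair $(\hat w,\hat p)$ with

$$\operatorname{gap}(\hat w,\hat p):=\max_{p\in\mathcal P}F(\hat w,p)-D(\hat p)\le\epsilon.$$

### B. Client Sampling and Communication Time

An algorithm runs for a bounded number of rounds. In round $t$, the server broadcasts a model and chooses probabilities $q_n^{(t)}$ and $r_n^{(t)}$ based on the past. Independently, client $n$ uploads a gradient with probability $q_n^{(t)}$ and reports a loss with probability $r_n^{(t)}$. These transmissions take known times $c_n>0$ and $d_n>0$. We measure

$$\Gamma_w=\sum_t\sum_nq_n^{(t)}c_n,\qquad \Gamma_p=\sum_t\sum_nr_n^{(t)}d_n. \tag{3}$$

The first quantity is the objective of [1] for fixed upload times. The second is not charged in [1], but we bound it as well. With $c_n=d_n=1$, the two quantities count samples. By a Chernoff bound, the realized upload time is at most $2\Gamma_w+\max_nc_n\log(1/\delta)$ with probability at least $1-\delta$, and likewise for reports.

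Define the loads $y_0(p)=R\sum_np_nG_n\sqrt{c_n}$ and $y_n(p)=p_nB_n\sqrt{d_n}$ for $1\le n\le N$. The two costs of a mixture are

$$U(p)=y_0(p)^2,\qquad H(p)=\Big(\sum_{n=1}^Ny_n(p)^{2/3}\Big)^3. \tag{4}$$

Let $U_\epsilon,H_\epsilon$ be their maxima over $\mathcal P_\epsilon$, and let $U_\infty,H_\infty$ be their maxima over $\mathcal P$.

## IV. CLIENT SAMPLING WITH LEARNED MARGINS

### A. Outline of MARGIN-MINIMAX

Suppose that the model keeps the loss of client $n$ a margin $m_n$ below the maximum. Checking that client then takes about $B_n^2/m_n^2$ reports. Imposing the margins raises the optimal value by about $\sum_np_nm_n$, for a nearly optimal $p$. Balancing these two effects gives the exponent $2/3$ in (4). The algorithm finds suitable margins in stages, halving the error each time.

A positive vector $u=(u_0,\dots,u_N)$ specifies the margins

$$m_n(u)=u_0RG_n\sqrt{c_n}+u_nB_n\sqrt{d_n},$$

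so that $\langle p,m(u)\rangle=\langle y(p),u\rangle$. Its two budgets are

$$K_w(u)=u_0^{-2},\qquad K_p(u)=\sum_{n=1}^Nu_n^{-2}.$$

We call $u$ *$\alpha$-admissible* if

$$\langle p,m(u)\rangle\le\alpha+\Delta(p)\quad\text{for all }p\in\mathcal P. \tag{5}$$

A stage takes an accuracy $\alpha$, a failure probability $\rho$, and a vector $u$. It sets $A=800$, $\theta=2^{-11}$, $L_w=\log(4/\rho)$, $L_p=\log(4N/\rho)$, and

$$T=\Big\lceil A^2\Big(\frac{L_wR^2G^2}{\alpha^2}+L_p\Big(6+\frac{B^2}{\alpha^2}\Big)\Big)\Big\rceil,\qquad \eta_w=\frac{AL_wR}{2T\alpha},\qquad \eta_p=\frac{AL_p}{2T}.$$

It works on the restricted set

$$\mathcal Q=\{p\in\mathcal P:\langle p,m(u)\rangle\le2\alpha\}.$$

Put $s_n=\alpha+m_n(u)$. Every $p\in\mathcal Q$ satisfies $\langle p,s\rangle\le3\alpha$. Hence

$$x_n(p)=\frac{p_ns_n}{3\alpha}\quad(1\le n\le N),\qquad x_0(p)=1-\sum_{n=1}^Nx_n(p)$$

defines a probability vector. Write $\operatorname{Ent}$ for Shannon entropy and $\operatorname{clip}(Y)=Y/\max\{1,\|Y\|\}$ for vectors or scalars.

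The stage starts with any $w^{(1)}\in\mathcal W$ and with scores $S^{(0)}=0$. In round $t$, the server computes

$$p^{(t)}=\arg\max_{p\in\mathcal Q}\Big\{\sum_{n=1}^Nx_n(p)S_n^{(t-1)}+\operatorname{Ent}(x(p))\Big\}, \tag{6}$$

$$v^{(t)}=\arg\min_{0<v\le2u}\Big\{\langle y(p^{(t)}),v\rangle+\theta\alpha\Big(\frac{K_w(v)}{K_w(u)}+\frac{K_p(v)}{K_p(u)}\Big)\Big\}. \tag{7}$$

Problem (7) separates over coordinates and proposes the margins for the next stage. The sampling probabilities are

$$q_n^{(t)}=\frac{A^2L_wR^2G_n^2\,p_n^{(t)}}{T\alpha s_n},\qquad r_n^{(t)}=\frac{A^2L_pB_n^2}{Ts_n^2}. \tag{8}$$

They are at most one because $s_n\ge\alpha$.

In Phase 1, the server samples a set $\mathcal S_t$ according to $q^{(t)}$, collects gradients at $w^{(t)}$, and sets

$$\hat g^{(t)}=\sum_{n\in\mathcal S_t}\frac{p_n^{(t)}}{q_n^{(t)}}g_n,\qquad w^{(t+1)}=\Pi_{\mathcal W}\big(w^{(t)}-R\operatorname{clip}(\eta_w\hat g^{(t)})\big). \tag{9}$$

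In Phase 2, it collects losses at $w^{(t)}$ according to $r^{(t)}$. Let $\hat f_n^{(t)}=\ell_n/r_n^{(t)}$ if client $n$ reports, and let it be zero otherwise. Then

$$S_n^{(t)}=S_n^{(t-1)}+\operatorname{clip}\Big(\frac{\eta_p}{s_n}\big(\hat f_n^{(t)}+m_n(v^{(t)}+u/4)\big)\Big). \tag{10}$$

For the first stage, let $\bar p$ maximize $H$ over $\mathcal P$. All its coordinates are positive, since $z^{2/3}$ has infinite slope at zero. The initial vector is

$$u_0=\frac{\alpha}{2\sqrt{U_\infty}},\qquad u_n=\frac{\alpha}{2H_\infty^{1/3}\,y_n(\bar p)^{1/3}}. \tag{11}$$

**Algorithm 1: MARGIN-MINIMAX**

**Input:** $0<\epsilon\le B$ and $0<\delta\le1/2$.

1. Set $J=\lceil\log_2(2B/\epsilon)\rceil$. Initialize $u$ by (11) with $\alpha=2^J\epsilon$.
2. For $j=J,J-1,\dots,0$:
   - Set $\alpha=2^j\epsilon$ and $\rho=\delta/((j+1)(j+2))$. If $\mathcal Q$ is empty, stop with an arbitrary output.
   - Run (6)–(10) for $t=1,\dots,T$.
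   - Let $\hat w,\hat p,\hat v$ be the averages of $w^{(t)},p^{(t)},v^{(t)}$ over these rounds. Set $u\leftarrow\hat v$.

**Output:** the last pair $(\hat w,\hat p)$.

### B. Convergence Analysis

All constants hidden by $O(\cdot)$ in this section are absolute.

**Theorem 1** (Convex Losses). *Under Assumptions 1 and 2, MARGIN-MINIMAX uses*

$$O\big(\epsilon^{-2}(R^2G^2\log(1/\delta)+B^2\log(N/\delta))\big)$$

*rounds. With probability at least $1-\delta$, it achieves $\operatorname{gap}(\hat w,\hat p)\le\epsilon$ together with*

$$\Gamma_w=O\Big(\frac{U_\epsilon}{\epsilon^2}\,\Lambda_w\log\frac{\Lambda_w}{\delta}\Big),\qquad \Gamma_p=O\Big(\frac{H_\epsilon}{\epsilon^2}\,\Lambda_p\log\frac{N\Lambda_p}{\delta}\Big), \tag{12}$$

*where $\Lambda_w=2+\log(U_\infty/U_\epsilon)$ and $\Lambda_p=2+\log(H_\infty/H_\epsilon)$.*

*Moreover, there is an $\epsilon_0>0$, depending only on $\mathcal P$, $D$, and the known constants, such that for $\epsilon\le\epsilon_0$ these bounds improve to*

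$$\Gamma_w=O\Big(\frac{U_\epsilon}{\epsilon^2}\log\frac1\delta\Big),\qquad \Gamma_p=O\Big(\frac{H_\epsilon}{\epsilon^2}\log\frac N\delta\Big). \tag{13}$$

*Proof.* The proof is in Appendix A. □

**Remark 1.** The factors $\Lambda_w$ and $\Lambda_p$ are logarithms of the savings over the worst case. Thus (12) never exceeds $O(U_\infty\epsilon^{-2}\log(1/\delta))$ and $O(H_\infty\epsilon^{-2}\log(N/\delta))$. On the simplex, $U_\infty=R^2\max_nc_nG_n^2$ and $H_\infty=\sum_nd_nB_n^2$.

**Remark 2.** The gap never exceeds $2B$, so $\delta=\epsilon/(2B)$ gives an expected gap of at most $2\epsilon$, the criterion used in [1]. The gap guarantee also holds for any adaptively chosen probabilities at least as large as (8), since increasing them only reduces the second moments in the proof.

### C. Optimality of the Sampling Probabilities

The following bounds apply to every randomized algorithm in the model of Section III. Define

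$$H_\epsilon^\circ=\max_{p\in\mathcal P_\epsilon}\Big(\sum_n\big(p_n(1-p_n)B_n\sqrt{d_n}\big)^{2/3}\Big)^3.$$

**Theorem 2** (Lower Bounds). *Let $0<\delta\le2^{-8}$.*

*(a) Loss reports, for each instance. Let $\mathcal P$ be the simplex. Take any instance with $|f_n|\le B_n/2$ whose loss reports have independent Gaussian noise of variance $B_n^2/4$. Suppose that an algorithm attains gap at most $\epsilon$, with probability at least $1-\delta$, whenever one loss $f_n$ is shifted by a constant in $[-B_n/4,B_n/4]$. Suppose also that on the unshifted instance it attains both gap at most $\epsilon$ and $\Gamma_p\le\tau$ with that probability. Then*

$$\tau\ge\Big(2^{-14}\frac{H_\epsilon^\circ}{\epsilon^2}-\sum_nd_n\Big)\log\frac1\delta .$$

*This holds even if gradients are exact and free.*

*(b) Uploads, for each dual function. Take any $\mathcal P$ and any instance satisfying the assumptions with constants $R/2,G_n/2,B_n/2$. Suppose that $U_\epsilon/\epsilon^2\ge2^{13}\max_nc_n(1+R^2G_n^2/B_n^2)$, with $U_\epsilon$ computed from $R,G_n$. For every $M$, there is a family of instances with constants $R,G_n,B_n$ and the same dual function $D$ for which the following holds. If an algorithm uses at most $M$ rounds and, on every member, attains gap at most $\epsilon$ and $\Gamma_w\le\tau$ with probability at least $1-\delta$, then*

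$$\tau\ge2^{-15}\frac{U_\epsilon}{\epsilon^2}\log\frac1{2\delta}.$$

*This holds even if loss reports are free.*

*(c) The factor $\log N$. Let $\mathcal P$ be the simplex, let $N$ be even, let $R=G_n=B_n=d_n=1$, and let $\epsilon\le1/(8\sqrt N)$. Suppose that, on every instance with $|\ell_n|\le1$, an algorithm attains $\max_nf_n(\hat w)\le F^*+\epsilon$ and $\Gamma_p\le\tau$ with probability at least $1-\delta$. Then*

$$\tau\ge\frac{N\log(N/\delta)}{256\,\epsilon^2}.$$

*Proof.* The proof is in Appendix B. □

**Remark 3.** Part (b) matches the upload bound in (13) up to an absolute constant. The shifted instances in part (a) satisfy Assumption 2, so MARGIN-MINIMAX meets the requirement there. If no mixture in $\mathcal P_\epsilon$ gives a client more than half the weight, then $H_\epsilon\le4H_\epsilon^\circ$. In that case, for small $\epsilon$ and $\delta\le1/N$, the report bound in (13) is optimal up to a constant *on each individual instance* covered by part (a). In general, at most one weight exceeds $1/2$, so $H_\epsilon\le16H_\epsilon^\circ+4\max_nd_nB_n^2$.

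## V. ANALYTICAL EVALUATION

In this section, $\mathcal P$ is the simplex.

### A. Clients Separated at the Optimum

Fix any optimal model $w^*$ and let $\lambda_n=F^*-f_n(w^*)\ge0$. For $p\in\mathcal P_\epsilon$, we have $\sum_np_n\lambda_n\le\Delta(p)\le\epsilon$, and hence $\sum_np_n(\epsilon+\lambda_n)\le2\epsilon$. Hölder's inequality gives

$$\frac{U_\epsilon}{\epsilon^2}\le4R^2\max_n\frac{c_nG_n^2}{(\epsilon+\lambda_n)^2},\qquad \frac{H_\epsilon}{\epsilon^2}\le4\sum_n\frac{d_nB_n^2}{(\epsilon+\lambda_n)^2}.$$

A slow client with $\lambda_n>0$ is therefore charged at scale $\lambda_n^{-2}$ rather than $\epsilon^{-2}$.

If $c_n=d_n=B_n=1$ and $G_n=G$, then $\Lambda_w=2$ and $\Lambda_p\le2+\log N$. The total sample count is

$$O\Big(\frac{R^2G^2}{\epsilon^2}\log\frac1\delta+\log(2N)\log\frac N\delta\sum_n\frac1{(\epsilon+\lambda_n)^2}\Big).$$

Under the separation condition of [12], the last sum is at most $k/\epsilon^2+N/\lambda^2$. The algorithm needs neither $k$ nor $\lambda$.

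### B. Clients Tied at the Optimum

Let $p_n^\circ\propto n^{-2}$, $f_n(w)=w_n$, and $\mathcal W=\{w\in\mathbb R^N:\|w\|\le1,\ \langle p^\circ,w\rangle=0\}$, with unit times and noise of constant size. The unique optimal model is zero, so all clients tie and separation gives no saving.

Here $\Delta(p)$ is the distance from $p$ to the line spanned by $p^\circ$. Every $p\in\mathcal P_\epsilon$ thus equals $ap^\circ+e$ with $0\le a\le1/\|p^\circ\|=O(1)$ and $\|e\|\le\epsilon$. It follows that $\sum_np_n^{2/3}=O(1+(N\epsilon)^{2/3})$. For $\epsilon\le1/N$, Theorem 1 gives $\tilde O(\epsilon^{-2})$ samples, compared with the worst-case bound $\tilde O(N\epsilon^{-2})$.

## VI. CONCLUSION

We have bounded the communication needed for convex distributed minimax optimization in terms of its nearly optimal mixtures, and we have proved lower bounds with the same dependence. The absolute constants are large and have not been optimized. We do not know whether the factors $\Lambda_w,\Lambda_p$ are necessary at moderate accuracy, and the lower bound on loss reports covers only the full simplex. Time-varying channels and non-convex losses are not treated here.

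## APPENDIX A: PROOF OF THEOREM 1

We first analyze one stage, conditionally on its inputs. Let $\mathbb E_t$ denote expectation given the history before the sampling in round $t$.

We use the following consequence of Markov's inequality for exponential supermartingales. If $\mathbb E_te^{X_t}\le e^{a_t}$, with $a_t$ determined by that history, then

$$\Pr\Big[\sum_tX_t>\sum_ta_t+z\Big]\le e^{-z}. \tag{14}$$

**Lemma 1.** *If $\mathcal Q$ is nonempty, then with probability at least $1-\rho$, simultaneously for all $w\in\mathcal W$ and $p\in\mathcal Q$,*

$$\frac1T\sum_t\big(F(w^{(t)},p^{(t)})-F(w,p^{(t)})\big)\le\frac{20\alpha}A, \tag{15}$$

$$\frac1T\sum_t\big\langle p-p^{(t)},\,f(w^{(t)})+m(v^{(t)}+u/4)\big\rangle\le\frac{30\alpha}A, \tag{16}$$

*where $f=(f_1,\dots,f_N)$.*

*Proof.* We begin with the model updates. By independence, (8), the choice of $T$, and $\langle p^{(t)},s\rangle\le3\alpha$,

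$$\mathbb E_t\|\hat g^{(t)}\|^2\le G^2+\sum_{n:\,p_n^{(t)}>0}\frac{(p_n^{(t)})^2G_n^2}{q_n^{(t)}}\le\frac{4T\alpha^2}{A^2L_wR^2}.$$

Put $Y_t=\eta_w\hat g^{(t)}$, $Z_t=\operatorname{clip}(Y_t)$, $\mu_t=\mathbb E_tY_t$, and $\nu=L_w/T$. Then $\|\mu_t\|^2\le\mathbb E_t\|Y_t\|^2\le\nu$.

For any sequence $z_{t+1}=\Pi_{\mathcal W}(z_t-R\xi_t)$ in $\mathcal W$, nonexpansiveness of the projection gives

$$\frac1R\sum_t\langle\xi_t,z_t-w\rangle\le\frac12+\frac12\sum_t\|\xi_t\|^2\quad\text{for all }w\in\mathcal W.$$

Apply this to $w^{(t)}$ with $\xi_t=Z_t$. Apply it also to an auxiliary sequence $\tilde w^{(t)}$, started at $w^{(1)}$, with $\xi_t=\mu_t-Z_t$. Define

$$e_t=(w^{(t)}-\tilde w^{(t)})/R,\qquad W_t=\tfrac32\|Z_t\|^2-\langle Z_t,e_t\rangle.$$

Adding the two inequalities and using $\frac12\|\mu_t-Z_t\|^2\le\nu+\|Z_t\|^2$, we obtain

$$\frac1R\sum_t\langle\mu_t,w^{(t)}-w\rangle\le1+L_w+\sum_t\big(W_t+\langle\mu_t,e_t\rangle\big). \tag{17}$$

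The vector $e_t$ is known before round $t$ and has norm at most one. Since $\|Y_t-Z_t\|\le\|Y_t\|^2/4$, we have $\mathbb E_tW_t\le2\nu-\langle\mu_t,e_t\rangle$. Also, $|W_t|/3\le\|Z_t\|\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ therefore gives

$$\mathbb E_te^{W_t/3}\le\exp\big((5\nu-\langle\mu_t,e_t\rangle)/3\big).$$

By (14), the last sum in (17) is at most $8L_w$, except with probability $\rho/4$. The right side of (17) is then at most $10L_w$. The vector $\mu_t/\eta_w$ is a subgradient of $F(\cdot,p^{(t)})$ at $w^{(t)}$, so multiplying by $R/(\eta_wT)$ proves (15).

We turn to the weight updates. Let $Y_{t,n}$ be the argument of the clip in (10), let $Z_{t,n}$ be its clipped value, and let $\mu_{t,n}=\mathbb E_tY_{t,n}$. Set these quantities and the score to zero for $n=0$. Since $0\le m_n(v^{(t)}+u/4)\le9s_n/4$,

$$\mathbb E_tY_{t,n}^2\le2\eta_p^2\Big(\frac{T}{A^2L_p}+\frac{81}{16}\Big)\le\frac{L_p}T.$$

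For every real $z$, we have $e^{\pm\operatorname{clip}(z)}\le1\pm z+z^2$. Hence

$$\mathbb E_te^{\pm Z_{t,n}}\le1\pm\mu_{t,n}+L_p/T. \tag{18}$$

Use the minus sign, (14), and a union bound. Except with probability $\rho/4$,

$$\sum_t\mu_{t,n}\le S_n^{(T)}+2L_p\quad\text{for all }n. \tag{19}$$

Let $\Psi(S)$ be the maximum in (6) for scores $S$, and put $x^{(t)}=x(p^{(t)})$. The set $x(\mathcal Q)$ is convex, and $x^{(t)}$ is positive in every coordinate that does not vanish on this whole set. First-order optimality gives, for $x\in x(\mathcal Q)$,

$$\langle x,S^{(t-1)}\rangle+\operatorname{Ent}(x)\le\Psi(S^{(t-1)})-\operatorname{KL}(x\,\|\,x^{(t)}).$$

The Gibbs variational inequality then yields

$$\Psi(S^{(t)})-\Psi(S^{(t-1)})\le\log\sum_{n=0}^Nx_n^{(t)}e^{Z_{t,n}}.$$

Now use the plus sign in (18), together with (14) and $\Psi(0)\le\log(N+1)\le L_p$. Except with probability $\rho/4$,

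$$\Psi(S^{(T)})\le\sum_t\sum_nx_n^{(t)}\mu_{t,n}+3L_p. \tag{20}$$

Since $\langle x(p),S^{(T)}\rangle\le\Psi(S^{(T)})$, inequalities (19) and (20) imply

$$\sum_t\sum_n\big(x_n(p)-x_n^{(t)}\big)\mu_{t,n}\le5L_p.$$

Multiplying by $3\alpha/(\eta_pT)$ proves (16). □

The next lemma extends the guarantee from $\mathcal Q$ to all of $\mathcal P$ and passes admissibility to the next stage.

**Lemma 2.** *If $u$ is $\alpha$-admissible, then $p^*\in\mathcal Q$. If (15) and (16) also hold, then $\operatorname{gap}(\hat w,\hat p)\le\alpha$, $\hat p\in\mathcal P_\alpha$, and $\hat v$ is $(\alpha/2)$-admissible.*

*Proof.* By (5), $\langle p^*,m(u)\rangle\le\alpha$, so $p^*\in\mathcal Q$. Comparing $v^{(t)}$ with $u/8$ in (7) gives

$$\langle p^{(t)},m(v^{(t)})\rangle\le\tfrac18\langle p^{(t)},m(u)\rangle+\alpha/16.$$

Define the linear function $\phi(p)=F(\hat w,p)+\langle p,m(\hat v)\rangle$. Combine the last inequality with (15), (16), convexity, and $50/A=1/16$. For every $p\in\mathcal Q$,

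$$\phi(p)+\tfrac14\langle p,m(u)\rangle\le D(\hat p)+\tfrac38\langle\hat p,m(u)\rangle+\frac\alpha8\le F^*+\kappa, \tag{21}$$

where $\kappa=\alpha/2-\frac58\Delta(\hat p)$. The second inequality is (5) at $\hat p$.

We have $\phi(p^*)\ge D(p^*)=F^*$. Taking $p=p^*$ in (21) shows that $\kappa\ge0$, and hence $\Delta(\hat p)\le4\alpha/5$.

Now let $p\in\mathcal P\setminus\mathcal Q$. There is an $a\in(0,1)$ such that $p'=(1-a)p^*+ap$ satisfies $\langle p',m(u)\rangle=2\alpha$. By (21), $\phi(p')\le F^*+\kappa-\alpha/2\le F^*$. Therefore

$$a\phi(p)=\phi(p')-(1-a)\phi(p^*)\le aF^*.$$

We conclude that $\phi(p)\le F^*+\kappa$ on all of $\mathcal P$. It follows that

$$\operatorname{gap}(\hat w,\hat p)\le\kappa+\Delta(\hat p)\le4\alpha/5.$$

Finally, for every $p\in\mathcal P$,

$$\langle p,m(\hat v)\rangle\le F^*+\kappa-F(\hat w,p)\le\alpha/2+\Delta(p).\qquad\square$$

**Lemma 3.** *Every executed stage adds at most $2A^2L_wK_w(u)$ to $\Gamma_w$ and at most $A^2L_pK_p(u)$ to $\Gamma_p$. Moreover,*

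$$K_w(\hat v)\le\frac{K_w(u)}2+2^{26}\frac{U(\hat p)}{\alpha^2},\qquad K_p(\hat v)\le\frac{K_p(u)}2+2^{26}\frac{H(\hat p)}{\alpha^2}. \tag{22}$$

*Proof.* Since $s_n\ge u_0RG_n\sqrt{c_n}$ and $u_0y_0(p^{(t)})\le2\alpha$,

$$\sum_nc_nq_n^{(t)}\le\frac{A^2L_w\,y_0(p^{(t)})}{T\alpha u_0}\le\frac{2A^2L_w}{Tu_0^2}.$$

Similarly, $s_n\ge u_nB_n\sqrt{d_n}$ gives $\sum_nd_nr_n^{(t)}\le A^2L_pK_p(u)/T$. Summing over $t$ proves the first claim.

Problem (7) is separable, so its optimality inequality holds for coordinates $1,\dots,N$ alone. Average that inequality over $t$, discard the nonnegative linear term on its left side, and use convexity of $K_p$. For every $0<v\le2u$,

$$K_p(\hat v)\le K_p(v)+\frac{K_p(u)}{\theta\alpha}\sum_{n=1}^Ny_n(\hat p)v_n.$$

Choose

$$v_n=\min\Big\{2u_n,\ \frac{\theta\alpha}{4H(\hat p)^{1/3}y_n(\hat p)^{1/3}}\Big\},$$

where the second entry is infinite if $y_n(\hat p)=0$. Then

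$$\sum_{n=1}^Ny_n(\hat p)v_n\le\frac{\theta\alpha}4,\qquad K_p(v)\le\frac{K_p(u)}4+\frac{16H(\hat p)}{\theta^2\alpha^2}.$$

This proves the second inequality in (22). The same argument for the single coordinate $0$, with $U$ in place of $H$, proves the first. □

We now combine the stages. For $k\ge1$ and $p\in\mathcal P_{k\alpha}$, the mixture $p/k+(1-1/k)p^*$ lies in $\mathcal P_\alpha$ and dominates $p/k$ coordinatewise. Both $U$ and $H$ are monotone and homogeneous of degree two. Hence

$$U_{k\alpha}\le k^2U_\alpha,\qquad H_{k\alpha}\le k^2H_\alpha. \tag{23}$$

First-order optimality of $\bar p$ for the concave function $H^{1/3}$ gives

$$\sum_{n=1}^Ny_n(p)\,y_n(\bar p)^{-1/3}\le H_\infty^{1/3}\quad\text{for all }p\in\mathcal P.$$

Thus the vector (11) satisfies $\langle y(p),u\rangle\le\alpha$ on $\mathcal P$ and is $\alpha$-admissible. Its budgets are $4U_\infty/\alpha^2$ and $4H_\infty/\alpha^2$. In this first stage, $\alpha\ge2B$ and $|D|\le B$, so $\mathcal P_\alpha=\mathcal P$.

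The stage failure probabilities sum to at most $\delta$. Outside these failures, Lemmas 2 and 3 and (23) show by induction that every stage receives an $\alpha$-admissible vector with

$$K_w(u)\le2^{27}U_\alpha/\alpha^2,\qquad K_p(u)\le2^{27}H_\alpha/\alpha^2.$$

The last stage therefore has gap at most $\epsilon$, and

$$\Gamma_w=O\Big(\sum_{j\ge0}\frac{U_{2^j\epsilon}}{4^j\epsilon^2}\log\frac{j+2}\delta\Big),\qquad \Gamma_p=O\Big(\sum_{j\ge0}\frac{H_{2^j\epsilon}}{4^j\epsilon^2}\log\frac{N(j+2)}\delta\Big). \tag{24}$$

By (23), $4^{-j}U_{2^j\epsilon}\le\min\{U_\epsilon,4^{-j}U_\infty\}$. Splitting the first sum at $j=\lceil\log_4(U_\infty/U_\epsilon)\rceil$ gives the first bound in (12). The second follows in the same way.

By compactness and continuity, $U_\alpha$ decreases to $U_0>0$ as $\alpha\downarrow0$. Dominated convergence shows that

$$\sum_{j\ge0}4^{-j}\big(1+\log_2(j+2)\big)U_{2^j\epsilon}$$

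tends to an absolute constant times $U_0$. The same holds for $H$. Since $U_0\le U_\epsilon$ and $H_0\le H_\epsilon$, (24) implies (13) below a threshold independent of $\delta$.

Finally, every stage has $\alpha<4B$. Stage $j$ thus uses $O(4^{-j}\epsilon^{-2}(R^2G^2L_w+B^2L_p))$ rounds. Summing over $j$ completes the proof. □

## APPENDIX B: PROOF OF THEOREM 2

In each part, we make the algorithm abort without output just before the relevant quantity in (3) would exceed $\tau$. This creates no incorrect outputs and preserves every success achieved within the budget. The corresponding realized time then has expectation at most $\tau$, whatever replies the algorithm receives.

We use the data-processing consequence

$$\operatorname{KL}(P\,\|\,Q)\ge P(E)\log\frac1{Q(E)}-\log2, \tag{25}$$

valid for every event $E$. By the chain rule, the divergence between two transcript laws is the sum of the expected divergences of the individual replies, with expectations under $P$.

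*Part (a).* Let $P$ be the transcript law on the unshifted instance. Let $N_n$ be the expected number of reports from client $n$ under $P$, so that $\sum_nd_nN_n\le\tau$. Set

$$L=\log(1/\delta),\qquad b_n=\frac{B_n}4\sqrt{\frac L{N_n+L}}.$$

Shifting $f_n$ by $\pm b_n$ leaves the gradients unchanged. The resulting law $Q$ satisfies $\operatorname{KL}(P\|Q)=2N_nb_n^2/B_n^2\le L/8$.

Consider the event that the algorithm outputs a pair whose gap exceeds $\epsilon$ on that shifted instance. Its $Q$-probability is at most $\delta$. By (25) and $L\ge8\log2$, its $P$-probability is at most $1/4$.

Let $E_n$ be the event that the output has gap at most $\epsilon$ on the unshifted instance and on both shifts of client $n$. Then $P(E_n)\ge1-\delta-1/2\ge1/4$.

Fix $p\in\mathcal P_\epsilon$. For an output that is correct on the unshifted instance, define $a_i=F^*+\epsilon-f_i(\hat w)\ge0$. These slacks satisfy

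$$\sum_ip_ia_i\le F^*+\epsilon-D(p)\le2\epsilon. \tag{26}$$

A shift by $\pm b_n$ changes $D(\hat p)$ by $\pm\hat p_nb_n$. Since $D(\hat p)\le F^*$, correctness for the upward and downward shifts gives, on $E_n$,

$$(1-\hat p_n)b_n\le a_n,\qquad \hat p_nb_n\le a_i\quad\text{for all }i\ne n.$$

If $\hat p_n\le1/2$, the first inequality gives $p_nb_n\le2p_na_n$. At most one index has $\hat p_n>1/2$. For that index, the second inequality and (26) give $(1-p_n)b_n\le4\epsilon$. Therefore

$$\sum_n\mathbf 1_{E_n}\,p_n(1-p_n)b_n\le8\epsilon.$$

Taking expectations yields $\sum_np_n(1-p_n)b_n\le32\epsilon$. By Hölder's inequality,

$$\Big(\sum_n\big(p_n(1-p_n)B_n\sqrt{d_n}\big)^{2/3}\Big)^3\le(32\epsilon)^2\sum_n\frac{d_nB_n^2}{b_n^2}\le2^{14}\epsilon^2\Big(\frac\tau L+\sum_nd_n\Big).$$

Maximizing over $p\in\mathcal P_\epsilon$ proves (a).

*Part (b).* Let $\mathcal W_0$ be the given domain, and let $p\in\mathcal P_\epsilon$ attain $U_\epsilon$. Set

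$$a=R/4,\qquad \kappa=2^{12}\epsilon^2/U_\epsilon,\qquad \pi_n=\kappa c_n,\qquad \gamma_n=\tfrac12G_n\sqrt{\pi_n}.$$

The hypothesis gives $\pi_n\le1/2$ and $2a\gamma_n\le B_n/2$. Also, $a\sum_np_n\gamma_n=8\epsilon$.

Let $k=17(M+1)$ and $\mathcal W=\mathcal W_0\times\{z\in\mathbb R^k:\|z\|\le a\}$. For a unit vector $\xi\in\mathbb R^k$, define

$$f_n^\xi(w,z)=f_n(w)+\gamma_n\big(a-\langle\xi,z\rangle\big).$$

All the added terms are nonnegative and vanish at $z=a\xi$, so the dual function is unchanged.

A loss report is the original report plus the added term. A gradient upload consists of the original stochastic gradient and a $z$-component. Independently for each upload, this component equals $-\gamma_n\xi/\pi_n$ with probability $\pi_n$, and zero otherwise. It is unbiased and has second moment $G_n^2/4$. The assumptions thus hold with constants $R,G_n,B_n$.

Draw $\xi$ uniformly from the sphere. Consider a *blind run*, in which every uploaded $z$-component is replaced by zero. This run observes $\xi$ only through inner products with at most $M$ adaptively chosen vectors. Count its output $\hat z$ as one more such vector, setting $\hat z=0$ on abort.

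Orthogonalize these vectors in order. Given the first $i$ independent measurements, the unobserved component of $\xi$ is rotationally invariant in a space of dimension $k-i$. Each new orthonormal measurement therefore has conditional second moment at most $1/(k-M)$. Consequently,

$$\mathbb E\langle\xi,\hat z\rangle^2\le a^2\,\frac{M+1}{k-M}\le\frac{a^2}{16}.$$

By two applications of Markov's inequality, with probability at least $1/2$ the blind run has both $\langle\xi,\hat z\rangle\le a/2$ and realized upload time at most $4\tau$. In that event it either aborts or has gap at least $D(p)+4\epsilon-F^*\ge3\epsilon$.

Couple the actual and blind runs by sharing all randomness except the coins for the $z$-components. Given a blind run in the above event, the two runs coincide with probability at least

$$\prod_{\text{uploads}}(1-\pi_n)\ge e^{-8\kappa\tau},$$

because $1-x\ge e^{-2x}$ on $[0,1/2]$. Hence $\delta\ge\frac12e^{-8\kappa\tau}$, which proves (b).

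*Part (c).* Let $k=N/2$ and $\mathcal W=[-2\epsilon,2\epsilon]^k$, which has diameter at most one. For $\beta\in\{-2\epsilon,2\epsilon\}^k$, clients $2i-1$ and $2i$ report $w_i-X$ and $X-w_i$, respectively. Here $X\in\{-1/2,1/2\}$ is a fresh sample with mean $\beta_i$. Gradients are exact and do not depend on $\beta$.

We have $\max_nf_n(w)=\|w-\beta\|_\infty$ and $F^*=0$. The success events $E_\beta=\{\|\hat w-\beta\|_\infty\le\epsilon\}$ are pairwise disjoint.

Let $\beta^i$ be $\beta$ with coordinate $i$ negated. Let $N_i(\beta)$ be the expected number of reports from the $i$th pair under $\beta$. One such report has divergence

$$4\epsilon\log\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2$$

between $\beta^i$ and $\beta$. By (25),

$$64\epsilon^2N_i(\beta^i)\ge(1-\delta)\log\frac1{P_\beta(E_{\beta^i})}-\log2.$$

Disjointness gives $\sum_iP_\beta(E_{\beta^i})\le\delta$. Sum over $i$, apply Jensen's inequality, and average over $\beta$. Since $\beta\mapsto\beta^i$ is a bijection and $\sum_iN_i(\beta)\le\tau$,

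$$64\epsilon^2\tau\ge k\Big((1-\delta)\log\frac k\delta-\log2\Big)\ge\frac N4\log\frac N\delta.$$

This proves (c). □
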